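# What Protection Costs: A Water-Filling Law for Interval-Safe Forecasting with Small Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

A guard can promise that its excess loss over a frozen reference is at most $B+\rho\ell$ on every interval of $\ell$ issued multi-horizon forecasts. For absolute loss, the forecasts that keep this promise are known exactly. We determine how much accuracy the promise leaves attainable when corrections are small relative to the burst $B$. Let $\Gamma(x)$ be the best *unguarded* long-run gain, valued as an exponential certainty equivalent with risk tolerance $x$. The best guarded gain is governed by the largest $w$ with

$$\int_0^\infty \log_+\frac{\rho+w}{\rho+\Gamma(x)}\,dx\le B .$$

We prove this law in two forms. For any convex loss, uniformly ergodic Markov streams, and corrections that change the loss by at most $\delta$, it determines the rate plus the optimal gain within relative error $O((\Delta/B)^{1/5})$. Here $\Delta$ is of order $\delta+\rho$ times the horizon plus the mixing time, and $B$ must exceed a constant multiple of $\Delta$. For absolute loss on stationary ergodic streams with regular conditional densities, the law is exact as the reference's bias vanishes, with $B$ fixed and $\rho$ on the scale of the available gain. That converse covers every safe guard. Guards that know the stream's law attain both forms, and they stay safe on every stream. We derive a stream-independent exchange rule between burst and rate, an information bound on safe gain, and explicit retention curves.

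## 1 Introduction

An operator who protects a forecasting system against local regressions must choose an allowance and then decide how to spend it. Anonymous (2026) characterize the multi-horizon forecasts that keep every issuance interval within a burst-and-rate allowance, whatever the pending targets turn out to be. They also measure the cost. On two domains their guards retain only 3–6% of the adapter's gain, and exact accounting of shared targets does no better than charging each pending forecast separately. They leave open which feasible forecast to issue and how to justify the allowance.

Both questions concern one quantity, the largest long-run gain of any safe guard, which we call the *capacity*. It is hard to compute because every correction uses allowance that a later correction might need. The associated control problem carries the stream's history and all pending forecasts in its state.

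We show that, for small corrections, the stream affects the capacity only through one curve, defined without reference to protection. There are three contributions.

(i) *A uniform law.* For any convex loss and bounded corrections, on streams that include uniformly ergodic Markov chains, the capacity is given approximately by filling the logarithm of that curve with a volume $B$ of water (Theorem 1). The error bound has absolute constants. It is small when the burst dominates the loss at stake over one horizon and one mixing time.

(ii) *An exact limit.* For mean absolute error (MAE), regular conditional densities and a slightly biased reference, the law is asymptotically exact on every stationary ergodic stream, against guards with corrections of any size (Theorem 2). The curve has a spectral formula. The optimal action is a ridge shrinkage whose strength depends on the unspent allowance.

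(iii) *Design rules.* The formula at zero rate determines the formula at every rate. In the small-bias limit, a unit of burst buys at most one unit of gain per nat of evidence against the reference when the rate is zero. In both regimes, exact accounting adds nothing beyond the error term. The choice of action can matter without bound.

## 2 Related work

The interval requirement, the exact and independent certificates, and the ray and projection guards are those of Anonymous (2026). Protection of a baseline in cumulative loss is studied by Even-Dar et al. (2008), Kapralov & Panigrahy (2011) and, with delays, Hu et al. (2026). Strongly adaptive learning controls regret on all intervals (Daniely et al., 2015). Kim et al. (2026) measure the downside of delayed forecast combination. These works give feasibility conditions, worst-case regret bounds or measurements. They do not give the best protected gain on a given stream.

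The closest theory is portfolio choice under drawdown constraints (Grossman & Zhou, 1993; Cvitanić & Karatzas, 1995). Cherny & Obłój (2013) reduce that problem to an unconstrained one in general semimartingale markets. Their reduction uses payoffs linear in the position, immediate settlement, a continuous running maximum and no replenishment. Our formula with $\rho=0$ and linear $\Gamma$ is an additive analogue of their results. Forecast gains are concave, settle late and earn a rate credit, and the answer then involves a continuum of unconstrained problems. To our knowledge, the resulting law is new.

Several tools are borrowed. The curve $\Gamma$ comes from risk-sensitive control (Howard & Matheson, 1972; Di Masi & Stettner, 2000) and is related to effective bandwidths (Kelly, 1996). Our potentials resemble value functions in dividend control (Højgaard & Taksar, 1999). We use Pratt's (1964) comparison of utilities, proportional exposure near a floor (Black & Perold, 1992), and Knight's (1998) identity. The operator in §5 is the martingale approximation of Gordin (1969), which Hansen (1985) applied to multi-period moment conditions. The term water-filling comes from the theory of Gaussian channels.

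## 3 Forecasting under an interval allowance

At origin $t$ the reference predicts $b_t\in\mathbb R^{H\times N}$ and the forecaster issues $b_t+a_t$. A *rule* chooses each correction $a_t$ from the information $\mathcal F_t$ available at time $t$. Forecasts do not affect the stream. The loss function $L_t$ is convex and is revealed by time $t+H$. The *gain*

$$u_t(a)=L_t(b_t)-L_t(b_t+a)$$

is therefore concave, with $u_t(0)=0$. Write $u_t=u_t(a_t)$. A rule is *safe* if

$$\sum_{t\in I}(u_t+\rho)\ge -B\qquad\text{for every interval } I \text{ and every stream.}\tag{1}$$

We call the sum the *credit* of $I$. Safety involves no probability. A law for the stream enters only to score safe rules:

$$C(B,\rho)=\sup_{\text{safe rules}}\ \limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}u_t .$$

**The unguarded frontier.** For $x>0$, let $\mathrm{CE}_x(Z)=-x\log\mathbb E e^{-Z/x}$, and define

$$\Gamma(x)=\limsup_{n\to\infty}\frac1n\sup_{\text{all rules}}\mathrm{CE}_x\Big(\sum_{t<n}u_t\Big).\tag{2}$$

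This function is nonnegative and nondecreasing. Scaling corrections by $\lambda\in(0,1)$ gives $\Gamma(\lambda x)\ge\lambda\Gamma(x)$. We assume $\Gamma\not\equiv0$, so that there is something to gain.

**Lemma 1 (Water level).** *Let $G$ be positive, bounded and nondecreasing on $(0,\infty)$, with $G(x)/x$ nonincreasing. For $c>0$, let $\Lambda(c)$ be the largest $\Lambda$ with $\int_0^\infty\log_+(\Lambda/G(x))\,dx\le c$. Then*

$$\log\Lambda(c)=\inf_{x>0}\frac1x\Big(c+\int_0^x\log G(z)\,dz\Big).\tag{3}$$

*Put $\Psi(x)=\int_0^x\log(G(x)/G(z))\,dz$ and $x(c)=\inf\{x:\Psi(x)\ge c\}$, possibly infinite. Then $x(c)$ is nondecreasing, $x(c)\ge c$, and $\Lambda(c)=G(x(c))$. The function $\log\Lambda$ is concave, with derivative $1/x(c)$ almost everywhere. In particular, $\Lambda(c)/c$ is nonincreasing.*

*Proof.* The hypotheses make $G$ continuous and $\log G$ integrable at zero. By monotonicity, the defining integral equals $\sup_x\int_0^x\log(\Lambda/G)$, which gives (3). The function $\Psi$ is continuous and nondecreasing, and $\Psi(x)\le\int_0^x\log(x/z)\,dz=x$. The expression in (3) has derivative $(\Psi(x)-c)/x^2$ in $x$. Its infimum is thus reached at $x(c)$ and equals $\log G(x(c))$. Finally, (3) is an infimum of affine functions of $c$, with supergradient $1/x(c)\le1/c$. □

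## 4 The water-filling law

In this section, all rules choose corrections from prescribed convex sets that contain zero, and $|u_t|\le\delta$ on every stream. For MAE it suffices that $\|a_t\|_1\le HN\delta$, and outcomes may be unbounded.

We also need the opportunities for improvement to be spread evenly in time. Call the problem *steady with overhead $\Delta$* if $\Delta\ge H(\delta+\rho)$ and the following hold almost surely for every $x\ge\Delta$, origin $s$ and length $n$:

* **(a)** every rule has $\mathrm{CE}_x(\sum_{t=s}^{s+n-1}u_t\mid\mathcal F_s)\le n\Gamma(x)+\Delta$;
* **(b)** some rule has $\mathrm{CE}_x(\sum_{t=s}^{s+n-1}u_t\mid\mathcal F_s)\ge n\Gamma(x)-\Delta$.

**Proposition 1 (Markov streams are steady).** *Let $\mathcal F_t$ be generated by a homogeneous Markov chain $X_t$ on a standard Borel space. Suppose that its $m$-step kernel dominates $\pi/2$ from every state, for some probability measure $\pi$. Let corrections range over a fixed compact convex set. Let $u_t(a)$ be a fixed measurable function of $(a,X_t,\dots,X_{t+H})$, continuous in $a$. Then the problem is steady with $\Delta=O((m+H)(\delta+\rho))$.*

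This covers finite irreducible aperiodic chains, and reference errors driven by a finite window of observed i.i.d. innovations. The proof is in Appendix B.

**Theorem 1 (Capacity of interval protection).** *There is an absolute constant $K$ with the following property. Suppose the problem is steady with overhead $\Delta$, and $B\ge K\Delta$. Let $\Lambda$ be the water level of $G=\rho+\Gamma$. Then*

$$\left|\log\frac{\rho+C(B,\rho)}{\Lambda(B)}\right|\le K\Big(\frac{\Delta}{B}\Big)^{1/5}.\tag{4}$$

*The lower bound is attained by a guard whose ledger uses only fully matured losses. For MAE with $\|a_t\|_1\le HN\delta$, this guard also passes the independent certificate, which charges every pending coordinate its full correction.*

The proof is in Appendix A. The constant does not depend on the loss, the stream, $H$ or $N$.

**Where the formula comes from.** The following is only a heuristic. Let $V(c)$ be the value of an unspent allowance $c$, which we call the *cushion*. Locally, $V$ is an exponential utility with tolerance $x=-V'/V''$, so its best drift is $V'(c)G(x)$. At the optimum this drift equals one constant $\Lambda$ at all cushions. Credit earned at a full cushion has face value, so $V'(B)=1$. Integrating $dc=-x\,d\log V'$ along $V'=\Lambda/G(x)$ gives the water-filling area.

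**Which action to issue.** At cushion $c$, the guard follows the best unguarded rule for risk tolerance $x(c)$. It revises the tolerance each time the cushion has moved slightly. In a thin layer near zero, it scales corrections in proportion to the cushion. Apart from that layer and some rounding, the schedule $x(c)$ does not depend on $B$.

**A burst of order $\Delta$ is necessary.** Take MAE with $N=1$ and $\rho=0$. Allow corrections only at horizon $H$, of size at most $H\delta$. Suppose the reference almost surely underpredicts by exactly $H\delta$. Then $\Gamma\equiv\delta$, $\Delta=H\delta$ and $\Lambda(B)=\delta$. The last $H$ corrections concern distinct pending targets, so safety limits their total gain to $B$. Hence $C/\Lambda\le B/\Delta$.

## 5 The exact limit for absolute loss

Now let $L_t$ be MAE, let the stream be two-sided, stationary and ergodic, and allow corrections of any size. Safety is required for all real outcomes. Write $\mathbb E_t$ for conditioning on $\mathcal F_t$, and $\operatorname{avg}$ for the mean over the $HN$ coordinates.

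Let $\mu_t$ be the array of conditional medians of the targets. Let $e_t$ be the targets minus $\mu_t$, and put $\zeta_t=\operatorname{sign}e_t$. We assume *regular densities*: on a fixed neighbourhood of zero, each coordinate of $e_t$ has a conditional density that is uniformly Lipschitz and lies between two positive constants. Let $f_t\ge f_{\min}>0$ be the array of its values at zero.

The reference is

$$b_t=\mu_t-\theta\beta_t,$$

where $\beta_t$ is any bounded, adapted, jointly stationary bias that is not identically zero. The available gain is of order $\theta^2$, so we put $\rho=\theta^2r$.

Identify an $\mathcal F_0$-measurable array $a$ with its stationary sequence of shifts $a_t$. Such arrays form a Hilbert space with $\|a\|^2=\mathbb E\operatorname{avg}(f_0a^2)$. Define

$$\xi_t(a)=\operatorname{avg}(a_t\zeta_t),\qquad Ma=\sum_{j=1}^H(\mathbb E_0-\mathbb E_{-1})\,\xi_{-j}(a),\qquad S=\tfrac12M^*M .$$

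The bounded operator $M$ maps into $\{v\in L^2(\mathcal F_0):\mathbb E_{-1}v=0\}$, and $\|Ma\|^2$ is the long-run variance of $\xi_t(a)$. Let $\nu$ be the spectral measure of $S$ at $\beta$. Its mass $g_*=\|\beta\|^2$ is the limiting unguarded gain, in units of $\theta^2$. Put

$$\Gamma_0(x)=\int\frac{x}{x+\sigma}\,d\nu(\sigma).\tag{5}$$

**Theorem 2 (Exact capacity at small bias).** *Under the assumptions of this section, fix $B>0$ and $r\ge0$. Then*

$$\lim_{\theta\to0}\ \theta^{-2}\,C(B,\theta^2r)=w,$$

*where $w$ is the largest number with*

$$\int_0^\infty\log_+\frac{r+w}{r+\Gamma_0(x)}\,dx\le B.\tag{6}$$

*The limit is unchanged if guards must pass the independent certificate. The theorem also holds for corrections confined to a fixed set of coordinates, with all other coordinates omitted from the sums in $\operatorname{avg}$.*

The proof is in Appendix C. Outside the thin bottom layer, the guard at cushion $c$ issues a bounded approximation to the ridge correction

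$$\theta\,\big(I+S/x(c)\big)^{-1}\beta.$$

As the cushion falls, the guard first gives up the components of the correction whose gains fluctuate most over long stretches.

## 6 Consequences: choosing the allowance and the action

**Corollary 1 (Exchange between burst and rate).** *For either frontier, let $\mathcal B(w,\rho)$ be the water-filling burst needed for a gain $0<w<\Gamma(\infty)$. Let $\Gamma^{-1}(\gamma)$ be the length of $\{x:\Gamma(x)<\gamma\}$. Then*

$$\mathcal B(w,\rho)=\int_0^w\frac{\Gamma^{-1}(\gamma)}{\rho+\gamma}\,d\gamma=\int_0^w\frac{\gamma}{\rho+\gamma}\,d\mathcal B(\gamma,0).\tag{7}$$

*Proof.* Write $\log_+\frac{\rho+w}{\rho+\Gamma(x)}=\int_0^w\mathbf 1\{\Gamma(x)<\gamma\}\frac{d\gamma}{\rho+\gamma}$ and exchange the integrals. □

The conversion in (7) contains no property of the stream. Within the law's range, a sweep of the burst at zero rate predicts the burst needed at every other rate.

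**Corollary 2 (Gain requires evidence).** *In Theorem 2, let $D=\inf\{\frac12\|v\|^2:M^*v=2\beta\}$. Then*

$$w-r\log(1+w/r)\le BD,\tag{8}$$

*where the left side is $w$ if $r=0$. If $D<\infty$, the ratio of the two sides tends to one as $B\to0$.*

*Proof.* By the Riesz representation theorem,

$$D=\sup_a\{2\langle a,\beta\rangle-\tfrac12\|Ma\|^2\}=\int\sigma^{-1}\,d\nu(\sigma).$$

Thus $\Gamma_0(x)/x$ increases to $D$ as $x\downarrow0$. Insert $\Gamma_0^{-1}(\gamma)\ge\gamma/D$ into (7). If $D<\infty$, then $w\to0$ as $B\to0$, and this bound is asymptotically an equality. □

To interpret $D$, tilt each step of the stream by the density $1-\theta v_t$. To leading order, this costs $\theta^2\|v\|^2/2$ nats per step and moves the medians by $-\theta M^*v/2$. So $\theta^2D$ is the leading information rate separating the true stream from the nearest such tilt on which the reference is optimal.

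**Corollary 3 (Retention curves).** *In Theorem 2, suppose $\nu$ is concentrated at one point $\sigma>0$. Then*

$$B=\frac{\sigma}{r+g_*}\Big[g_*\log\frac{g_*}{g_*-w}-r\log\Big(1+\frac wr\Big)\Big],\tag{9}$$

*which gives $w/g_*=1-e^{-B/\sigma}$ at $r=0$. This applies with $\sigma=1/(2f)$ when $H=N=1$ and $f_t\equiv f$. For every stream in Theorem 2 and every $r\ge0$,*

$$w/g_*\ge1-e^{-2f_{\min}B/H}.$$

*Proof.* For (9), integrate (7) with $\Gamma_0^{-1}(\gamma)=\sigma\gamma/(g_*-\gamma)$. When $H=N=1$, we have $\|Ma\|^2=\mathbb Ea^2$. In general, stationarity and Cauchy–Schwarz give

$$\|Ma\|^2\le H\,\mathbb E\xi_0(a)^2\le H\|a\|^2/f_{\min}.$$

So $\nu$ is supported in $[0,H/(2f_{\min})]$. The level $w$ is monotone in $\Gamma_0$ and, by (7), in $r$. □

The burst should therefore be set on the scale of the noise. With one-step homoscedastic Gaussian errors and zero rate, retaining 90% of the gain takes a burst of $(\pi/2)\log10\approx3.6$ times the MAE, whatever the pattern of the small bias.

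**Maximal steps can lose everything.** Take i.i.d. outcomes, $H=N=1$, $\beta\equiv1$ and $\rho=0$, and let the candidate be the true median. The ray and projection guards then all issue the correction $\min(\theta,\text{cushion})$. A run of $\lceil B/\theta\rceil$ outcomes below the reference empties the cushion permanently, so their long-run gain is zero. The limiting optimal retention is $1-e^{-2fB}$.

**Shared targets help through hedging.** Take i.i.d. outcomes, $N=1$, $H\ge2$ and $r=0$, with a constant bias at horizon $H$ only. On deterministic arrays,

$$Sa=\frac{\operatorname{avg}a}{2f}\,\mathbf 1 .$$

A fraction $1-1/H$ of the mass of $\nu$ therefore sits at zero. The limiting optimal retention is at least $1-1/H$ for every $B>0$.

Now restrict the guard to correcting horizon $H$. Ray guards and independent projections toward the true medians obey this restriction. The operator becomes $I/(2fH)$, so the best limiting retention is $1-e^{-2fHB}$, which vanishes as $B\to0$. The optimal guard instead moves already correct forecasts of the same target in the opposite direction, cancelling the fluctuations of its gain. Sharing a target can thus improve the gain by an unbounded factor, even though exact accounting changes nothing in the limit.

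## 7 Limitations

Both theorems need the loss at stake over one horizon to be small relative to the burst for the guards that attain the law. They do not cover the default $B=H\rho$ of Anonymous (2026), and so do not by themselves explain the measurements made there.

Theorem 1 compares rules with bounded corrections and controls the relative error of $\rho+C$. It says little about $C$ when the rate greatly exceeds the gain. We have not optimized its constant or exponent. Theorem 2 allows all safe guards but gives no convergence rate.

The guards need the stream's law to attain their gain, and we do not analyse its estimation. A wrong law can reduce the gain but cannot break (1). We report no experiments.

## 8 Conclusion

For small corrections on steady or stationary ergodic streams, under the conditions above, the cost of every-interval protection is a water-filling integral of an unguarded risk–gain frontier. The same frontier specifies the action at each cushion and converts burst into rate. A comparable formula when pending forecasts take up most of the burst remains open.

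---

**Appendix roadmap.** Appendix A proves Theorem 1 by cutting time into epochs over which the cushion barely moves. Appendix B treats Markov streams. Appendix C proves Theorem 2, reusing the guard from Appendix A and adding a dual argument for unrestricted corrections.

## A Proof of the water-filling law

Set

$$\varepsilon=(\Delta/B)^{1/5},\qquad\eta=\varepsilon^2B,\qquad\kappa=80\varepsilon/B.$$

We may assume that $\varepsilon$ is below a small absolute constant. Constants in $O(\varepsilon)$ are absolute. The symbol $O_T(1)$ denotes a quantity bounded independently of $T$.

Let $\phi_k(y)=\int_0^ye^{-kz}dz$. This function decreases in $k$, and

$$-\partial_k\phi_k(y)\ge y^2/4\quad\text{when }|ky|\le\tfrac12,\qquad \phi_k(\lambda y)=\lambda\phi_{\lambda k}(y).\tag{10}$$

Suppose $\log V'$ is locally Lipschitz and $-(\log V')'\ge k$ almost everywhere between $c$ and $c+y$. Integrating twice gives

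$$V(c+y)-V(c)\le V'(c)\,\phi_k(y).\tag{11}$$

Reversing the hypothesis reverses (11).

### A.1 One epoch

Fix a start $s$, a tolerance $z\ge\varepsilon B/2$ and a rule. The visible credit after $k$ origins is

$$Y_k=\rho k+\sum_{s\le t\le s+k-H}u_t .$$

It is $\mathcal F_{s+k}$-measurable, lies within $\Delta$ of the true credit, and changes by at most $\Delta$ per step.

End the epoch at the first $\tau\ge1$ with $|Y_\tau|\ge\eta$ or $\tau G(z)\ge\eta$, and write $Y=Y_\tau$. Then $\tau\le n=\lceil\eta/G(z)\rceil$. Since $G\le\Delta$, both $|Y|+\Delta$ and $\tau G(z)$ are at most $2\eta$. Call the rule given by (b) for $(z,s,n)$ the *$z$-rule*.

**Lemma 2.** *Conditionally on $\mathcal F_s$, every rule satisfies*

$$\mathbb E\,\phi_{1/z+\kappa}(Y+\Delta)\le(1+O(\varepsilon))\,G(z)\,\mathbb E\tau,\tag{12}$$

*and the $z$-rule satisfies*

$$\mathbb E\,\phi_{1/z-\kappa}(Y-\Delta)\ge(1-O(\varepsilon))\,G(z)\,\mathbb E\tau.\tag{13}$$

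*Proof.* Let $A=\sum_{t=s}^{s+n-1}u_t-n\Gamma(z)$. Given any rule, continue it after the epoch with the rule from (b) for the remaining $n-\tau$ origins. Then

$$\mathrm{CE}_z(A\mid\mathcal F_{s+\tau})\ge Y-\tau G(z)-2\Delta .$$

One $\Delta$ covers the pending gains and the other covers the continuation. The tower property of $\mathrm{CE}_z$ and (a) give $\mathrm{CE}_z(Y-\tau G(z)\mid\mathcal F_s)\le3\Delta$.

For the $z$-rule, apply (a) to the remaining origins. This gives $\mathrm{CE}_z(A\mid\mathcal F_{s+\tau})\le Y-\tau G(z)+2\Delta$. By (b), $\mathrm{CE}_z(Y-\tau G(z)\mid\mathcal F_s)\ge-3\Delta$.

Now $\mathbb E\phi_{1/z}(Z)=\phi_{1/z}(\mathrm{CE}_z(Z))$ for bounded $Z$, and $\phi_{1/z}'=1+O(\varepsilon)$ on $[-4\eta,4\eta]$. In the two respective cases we obtain

$$\mathbb E\phi_{1/z}(Y+\Delta)\le(1+O(\varepsilon))G(z)\mathbb E\tau+5\Delta,$$

$$\mathbb E\phi_{1/z}(Y-\Delta)\ge(1-O(\varepsilon))G(z)\mathbb E\tau-5\Delta .$$

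At the end of the epoch, either $|Y\pm\Delta|\ge\eta/2$ or $\tau G(z)\ge\eta$. Since $\kappa\eta^2/16=5\Delta=5\varepsilon^3\eta$, we always have

$$5\Delta\le\kappa(Y\pm\Delta)^2/4+5\varepsilon^3\tau G(z).$$

By (10), changing the index $1/z$ by $\kappa$ absorbs the quadratic term. □

Below, the start and tolerance of each epoch are random but take countably many values. We apply Lemma 2 on each corresponding event. Epoch lengths are uniformly bounded because $G(z)\ge G(\varepsilon B/2)$.

### A.2 Upper bound

Fix a safe rule. Let $\bar c=(1+\varepsilon)B$. Along successive epochs, define

$$c_0=\bar c,\qquad Z_j=Y^{(j)}+\Delta,\qquad c_{j+1}=\min(\bar c,\,c_j+Z_j),\qquad o_j=c_j+Z_j-c_{j+1}.$$

Each $Z_j$ is at least the true credit of its epoch. Applying (1) since the last visit to $\bar c$ gives $c_j\ge\bar c-B=\varepsilon B$. Hence $|Z_j|\le2\varepsilon c_j$.

Put $c_j^+=(1+2\varepsilon)c_j$. For epoch $j$, choose a rational tolerance $z_j\in[\varepsilon B/2,\,x(c_j^+)]$ with $1/z_j\le1/x(c_j^+)+\kappa$. This is possible because $x(c_j^+)\ge\varepsilon B$.

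Define a potential by $V'(c)=e^{-2\kappa c}/\Lambda(c)$. By Lemma 1, $-(\log V')'\ge1/z_j+\kappa$ on $(0,c_j^+]$. Also

$$V'(c_j)G(z_j)\le\Lambda(c_j^+)/\Lambda(c_j)\le1+2\varepsilon.$$

By (11) and (12), the conditional mean of $V(c_j+Z_j)-V(c_j)$ is at most $1+O(\varepsilon)$ times the conditional mean length of the epoch.

Sum over the $J$ epochs that start before $T$. The expected sum is at most $(1+O(\varepsilon))T+O_T(1)$. The sum itself equals

$$V(c_J)-V(c_0)+\sum_j\big[V(\bar c+o_j)-V(\bar c)\big]\ \ge\ \frac{1-O(\varepsilon)}{\Lambda(B)}\sum_jo_j-O_T(1).$$

The total credit of these epochs is at most $\sum_jZ_j\le\sum_jo_j$. Dividing by $T$ gives $\rho+C\le(1+O(\varepsilon))\Lambda(B)$.

### A.3 The guard

**Schedule.** Put $x_0=\varepsilon B$. Let $\tilde G=G$ on $[x_0,\infty)$, and let $\tilde G(x)=G(x_0)x/x_0$ below $x_0$. Lemma 1 applies to $\tilde G$ and gives functions $\tilde\Lambda$ and $\tilde x$. For $c\le x_0$, we have $\tilde x(c)=c$ and $\tilde\Lambda(c)=G(x_0)c/x_0$.

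On $(0,x_0)$ we have $0\le\log(G(x)/\tilde G(x))\le\log(x_0/x)$, whose integral is $x_0$. So (3) gives $\tilde\Lambda(c+x_0)\ge\Lambda(c)$. With the new cap $\bar c=(1-\varepsilon)B$,

$$\tilde\Lambda(\bar c)\ge(1-2\varepsilon)\Lambda(B).\tag{14}$$

Now let $V'(c)=e^{\kappa c}/\tilde\Lambda(c)$. Take a finite geometric grid with ratio $1+\varepsilon$. It starts at $x_0/2$ and ends at a point where $G\ge(1-\varepsilon)G(\infty)$. At cushion $c$, choose a scale $\lambda$ and a tolerance $z$ as follows.

* If $c>x_0$, let $\lambda=1$ and let $z$ be the largest grid point not exceeding $\tilde x((1-2\varepsilon)c)$.
* If $c\le x_0$, let $\lambda=c/x_0$ and $z=(1-3\varepsilon)x_0$.

In both cases $\lambda G(z)\ge(1-3\varepsilon)\tilde\Lambda(c)$. In both cases we also have

$$-\lambda(\log V')'\le1/z-\kappa\quad\text{on }[(1-2\varepsilon)c,\infty).$$

In the first case, this follows from Lemma 1. In the second, the left side is at most $1/((1-2\varepsilon)x_0)$, which is smaller than $1/z$ by at least $1/B\ge\kappa$.

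If $|Z|\le2\eta$, then $|\lambda Z|\le2\varepsilon c$. So (10) and the reverse of (11) give

$$V(c+\lambda Z)-V(c)\ge\lambda V'(c)\,\phi_{1/z-\kappa}(Z),\qquad\lambda V'(c)\,G(z)\ge1-3\varepsilon.\tag{15}$$

The factor $\lambda V'(c)$ is bounded on $(0,\bar c]$.

**Operation.** Start at $c_0=\bar c$. In epoch $j$, compute the $z_j$-rule and issue $\lambda_j$ times its corrections. End the epoch as in A.1, using the unscaled rule's visible credit $Y^{(j)}$. Then set

$$Z_j=Y^{(j)}-\Delta,\qquad c_{j+1}=\min(\bar c,\,c_j+\lambda_jZ_j).$$

**Safety.** On every stream, $c_{j+1}\ge(1-2\varepsilon)c_j>0$. Concavity gives $u_t(\lambda a)+\rho\ge\lambda(u_t(a)+\rho)$. So epoch $j$ earns credit at least $\lambda_jZ_j\ge c_{j+1}-c_j$, and any run of complete epochs earns at least $-\bar c$.

Within an epoch, the unscaled partial credits lie in $[-2\eta,2\eta]$. Any part of an epoch therefore earns at least $-4\eta$. An interval contains at most two incomplete epochs, so it earns at least $-\bar c-8\eta$. Charging the pending origins their full size costs at most $2\Delta$ more. Since $\bar c+8\eta+2\Delta\le B$, both (1) and the independent certificate hold.

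**Gain.** By (13) and (15), the sum of $V(c_j+\lambda_jZ_j)-V(c_j)$ over epochs starting before $T$ has mean at least $(1-O(\varepsilon))T$.

Let $o_j=c_j+\lambda_jZ_j-c_{j+1}$. Since $V(c_J)\le V(c_0)$, telescoping shows that the same sum is at most $(1+O(\varepsilon))\sum_jo_j/\tilde\Lambda(\bar c)$. The total credit is at least $\sum_j\lambda_jZ_j\ge\sum_jo_j-B$. With (14), this gives $\rho+C\ge(1-O(\varepsilon))\Lambda(B)$ and proves Theorem 1. □

## B Proof that Markov streams are steady

Fix $x\ge8m\delta$. Let $h_n(y)$ be the minimum of $\mathbb E[\exp(-\sum_{t<n}u_t/x)\mid X_0=y]$ over all rules. Compactness and continuity give measurable minimizers by backward induction. By the Markov property, $J_n(X_s)=-x\log h_n(X_s)$ is the optimal conditional certainty equivalent from origin $s$.

Let $P^m$ be the $m$-step kernel. Dropping the first $m$ gains shows that $h_{n+m}$ is within a factor $e^{m\delta/x}$ of $P^mh_n$. Dropping the last $m$ shows that it is within the same factor of $h_n$. With $\alpha=e^{2m\delta/x}<2$, minorization gives

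$$\sup h_n\le\frac\alpha2(\pi h_n+\sup h_n),\qquad\inf h_n\ge\frac1{2\alpha}(\pi h_n+\inf h_n).$$

Thus $\sup h_n/\inf h_n\le\alpha(2\alpha-1)/(2-\alpha)$. It follows that $J_n$ has oscillation $O(m\delta)$, uniformly in $n$ and $x$.

The sum of the first $n$ gains is within $H\delta$ of an $\mathcal F_n$-measurable variable. Conditioning at time $n$, and concatenating optimal rules for the reverse inequality, gives

$$|J_{n+k}(y)-J_n(y)-J_k(y)|=O((m+H)\delta).$$

Fekete's lemma, applied in both directions, shows that $J_n(y)$ is within $O((m+H)\delta)$ of $n$ times its limiting slope. By the oscillation bound, that slope is $\Gamma(x)$. This proves (a) and (b). □

## C Proof of the exact limit

Let $G=r+\Gamma_0$. It satisfies the hypotheses of Lemma 1, and $\Lambda(B)=r+w$.

### C.1 Preliminaries

For a martingale difference $v$, stationarity gives $\mathbb E[v\,Ma]=\mathbb E[\xi_0(a)\sum_{k=1}^Hv_k]$. Coordinatewise, therefore,

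$$M^*v=f_0^{-1}\,\mathbb E_0\Big[\zeta_0\sum_{k=1}^Hv_k\Big].\tag{16}$$

By the spectral theorem, $\Gamma_0(x)=\langle\beta,(I+S/x)^{-1}\beta\rangle$. Completing squares gives

$$\Gamma_0(x)=\max_a\Big\{2\langle a,\beta\rangle-\|a\|^2-\frac{\|Ma\|^2}{2x}\Big\}=\min_v\Big\{\big\|\beta-\tfrac12M^*v\big\|^2+\frac x2\|v\|^2\Big\}.\tag{17}$$

The optimizers are $a=(I+S/x)^{-1}\beta$ and $v=Ma/x$. Bounded elements are dense in both spaces.

For one coordinate, write $|e-d|-|e|=-d\zeta+R(d)$. Almost surely, $R(d)=2(|d|-|e|)$ if $e$ lies between $0$ and $d$, and $R(d)=0$ otherwise. Regularity gives $\mathbb E_tR(d)=fd^2+O(|d|^3)$ and $\mathbb E_tR(d)^2=O(|d|^3)$. The gain from the correction $\theta a$ in this coordinate is

$$\theta a\zeta+R(-\theta\beta)-R(\theta(a-\beta)).\tag{18}$$

### C.2 Lower bound

Fix a small $\varepsilon$ and define $\eta$ and $\kappa$ from it as before. Build the schedule of A.3 for this $G$. That construction, including (14) and (15), uses only Lemma 1.

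The schedule has finitely many tolerances $z$. For each, choose a bounded $a^z$ for which $r$ plus the first objective in (17) is at least $(1-\varepsilon)G(z)$.

An epoch now consists of $n$ origins with corrections $\lambda\theta a^z_t$, followed by $H$ uncorrected origins. Let $Z$ be its credit at scale one. This is known when the epoch ends, and we update the cushion to $\min(\bar c,c+\lambda Z)$.

For fixed $n$ and small $\theta$, the correction sizes and rate credits of an epoch total at most $\eta$. The safety argument of A.3 therefore applies, including the independent certificate.

Put $q_t=\operatorname{avg}\big(f_t(2a^z_t\beta_t-(a^z_t)^2)\big)$. For an epoch starting at $s$, (18) and Taylor's formula give

$$\mathbb E_s\phi_{1/z}(Z)\ge\theta^2\Big(nr+\mathbb E_s\sum_tq_t-\frac1{2z}\mathbb E_s\Big(\sum_t\xi_t(a^z)\Big)^2\Big)-o(\theta^2).$$

The sums run over the $n$ corrected origins, and the remainder is uniform for fixed $n$.

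The sum of the $\xi_t(a^z)$ differs from the martingale $\sum_{k=s+1}^{s+n}(Ma^z)_k$ by a quantity bounded independently of $n$. Apply the $L^1$ ergodic theorem to $q_t$ and to $(Ma^z)_t^2$. The bracket, divided by $n$, then converges in $L^1$ to a constant that is at least $(1-\varepsilon)G(z)$.

There are finitely many $z$, so the mean of the largest deviation is some $d_n\to0$. By stationarity, $d_n$ is the same for every epoch, however the tolerance is selected.

Use (15), the inequality $\phi_{1/z-\kappa}\ge\phi_{1/z}$, and the boundedness of $\lambda V'(c)$. The mean potential increment per epoch is at least

$$\theta^2n\big(1-O(\varepsilon)-O(d_n)\big)-o(\theta^2).$$

The telescoping in A.3 converts these increments into credit. Let $T\to\infty$, then $\theta\to0$, then $n\to\infty$, and finally $\varepsilon\to0$. This gives $\liminf\theta^{-2}(\rho+C)\ge\Lambda(B)$.

### C.3 Upper bound

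Fix any safe rule. The singleton constraints for all real outcomes bound its corrections, so its gains are bounded. We will reweight the stream so that every correction gains little.

**Weighted intervals.** Let $W_0,\dots,W_{J-1}\ge0$ be weights on consecutive blocks of origins, and put $W_{-1}=0$. Apply (1) to each maximal run of blocks in $\{j:W_j>y\}$ and integrate over $y>0$. This gives, pathwise,

$$\sum_t(u_t+\rho)\le\sum_j(1+W_j)\sum_{t\in\text{block }j}(u_t+\rho)+B\sum_j(W_j-W_{j-1})_+ .\tag{19}$$

The weights may depend on the future.

**Gain under a tilt.** Let $\chi$ be a bounded random variable. Uniformly over all $\mathcal F_t$-measurable corrections,

$$\mathbb E_t[(1-\theta\chi)u_t]\le\theta^2\operatorname{avg}\Big(f_t\Big(\beta_t-\frac{\mathbb E_t[\zeta_t\chi]}{2f_t}\Big)^2\Big)+O(\theta^3).\tag{20}$$

To see this, consider one coordinate with correction $\theta a$. For $|a|\le A$, (18) shows that the tilted mean is

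$$\theta^2\big(f(2a\beta-a^2)-a\,\mathbb E_t[\zeta\chi]\big)+O(\theta^3).$$

The maximum of this quadratic is the term in (20). For a large fixed $A$ and small $\theta$, the tilted mean is negative at $a=\pm A$. It vanishes at $a=0$, and it is concave because $1-\theta\chi\ge0$. It is therefore negative for $|a|>A$, which proves (20).

**A potential for the weights.** Fix $\Lambda'>\Lambda(B)$ and $\varepsilon>0$. There is a $p_->1$ with $\int_0^\infty\log_+(\Lambda'/(p_-G))>B$. By Fubini's theorem, this integral equals $\int_{p_-}^\infty\bar x(p)\,dp/p$, where $\bar x(p)$ is the length of $\{x:pG(x)<\Lambda'\}$.

Approximate the monotone function $\bar x$ from below. This yields a finite $p_+$ and a positive continuous function $z$ on $[p_-,p_+]$ with

$$pG(z(p))\le\Lambda',\qquad\int_{p_-}^{p_+}z(p)\frac{dp}p=B .$$

Extend $z$ by constants. Define $Q$ by $Q''(p)=z(p)/p$ and $Q'(p_+)=0$. Then $Q$ is convex and $Q'(p_-)=-B$.

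By (17) and compactness, there is a finite set of bounded martingale differences $v$ such that, for each $p\in[p_-,p_+]$, one of them satisfies

$$p\Big(r+\big\|\beta-\tfrac12M^*v\big\|^2+\tfrac12z(p)\|v\|^2\Big)\le\Lambda'+\varepsilon.\tag{21}$$

**The weights.** Take $n>2H$ and $T=Jn$. Block $j$ consists of the origins $jn,\dots,jn+n-1$. Call the times $jn+H+1,\dots,jn+n$ *active* for this block.

Start at $p_0=p_-$. Given $p_j$, choose $v$ as in (21) and set

$$p_j'=p_j\Big(1-\theta\sum_{k\text{ active}}v_k\Big).$$

Let $p_{j+1}$ be $p_j'$ clipped to $[p_-,p_+]$. For small $\theta$, the ratios $F_j=(p_j'-1)/(p_j-1)$ are positive and have mean one given $\mathcal F_{jn+H}$. Define

$$W_j=(p_j-1)\prod_{j\le i<J}F_i .$$

Then $\mathbb E(W_{j+1}-W_j)_+=\mathbb E(p_{j+1}-p_j')_+$. Convexity and the two boundary slopes of $Q$ give

$$B(p_{j+1}-p_j')_+\le Q(p_j')-Q(p_{j+1}).$$

After telescoping, the last term in (19) has mean at most $\sum_j\mathbb E[Q(p_j')-Q(p_j)]+O_T(1)$. By Taylor's formula,

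$$\mathbb E_{jn}[Q(p_j')-Q(p_j)]=\tfrac12\theta^2p_jz(p_j)\,\mathbb E_{jn}\sum_{k\text{ active}}v_k^2+o(\theta^2).\tag{22}$$

**Summation.** Let $t$ lie in block $j$. No later block is active by time $t+H$. Hence

$$\mathbb E_{t+H}[1+W_j]=p_j(1-\theta\chi_t),$$

where $\chi_t$ is the sum of $v_k$ over this block's active times $k\le t+H$. Terms with $k\le t$ contribute nothing to $\mathbb E_t[\zeta_t\chi_t]$.

For all but at most $2H$ origins in the block, the times $t+1,\dots,t+H$ are all active. For these origins, (16) and (20) give

$$\mathbb E_t[(1+W_j)(u_t+\rho)]\le\theta^2p_j\Big(r+\operatorname{avg}\big(f_t(\beta_t-\tfrac12(M^*v)_t)^2\big)\Big)+O(\theta^3).\tag{23}$$

Each remaining origin contributes at most $K'\theta^2+O(\theta^3)$, where $K'$ does not depend on $n$.

Add (22) and (23) over the block. Apply the $L^1$ ergodic theorem to the finitely many $v$, as in C.2, and then use (21). Each block contributes at most

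$$\theta^2n(\Lambda'+\varepsilon+d_n')+o(\theta^2)$$

to the mean of (19), where $d_n'\to0$. The error terms do not depend on the safe rule or on the block.

Let $T\to\infty$, then $\theta\to0$, then $n\to\infty$. This gives $\limsup\theta^{-2}(\rho+C)\le\Lambda'+\varepsilon$. Now let $\varepsilon\to0$ and $\Lambda'\downarrow\Lambda(B)$.

Finally, uncorrected coordinates contribute zero gain. Both bounds therefore hold unchanged for any fixed subset of coordinates. □
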